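# The Limits of Adaptation in Nonparametric Regression with Conditional Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when ignorance of the error distribution is costless in the model $Y=m(X)+\sigma(X)\varepsilon$. The error is independent of $X$ and has a continuous distribution with finite variance. The design density on $[0,1]^d$ is bounded above and below, and $m$ and $\log\sigma$ have arbitrary known Hölder exponents $\beta_1$ and $\beta_2$.

Without knowing the error law, we estimate $m$, and $\sigma$ up to a constant factor, at the standard nonparametric rates. The one exception concerns $\sigma$ when the errors are normal and the mean is very rough. If finitely many scores are square integrable, our asymptotic variances are optimal among regular estimators that know the error law.

For the remaining factor of $\sigma$ we find two thresholds. Adaptation is possible if $\beta_1>d\beta_2/(4\beta_2+4d)$ and the error has a moment of order $2(2\beta_2+d)/(\beta_2+d)$, provided that the design density is $\beta_2$-smooth when $\beta_1\le d\beta_2/(4\beta_2+2d)$. Strictly below either threshold, no estimator attains even the known-distribution rate for all error laws.

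**JEL classifications:** C13, C14

**Key Words:** Adaptive Estimation, Conditional Heteroskedasticity, Efficiency Bound, Higher-Order Orthogonality, Local Polynomial Estimation.

## 1 Introduction

The subject of this paper is the regression model
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
in which $X_i$ is $d$-dimensional and $\varepsilon_i$ is independent of $X_i$, with mean zero, variance one and unknown distribution $F$. An estimator of $m$ or $\sigma$ is adaptive if it does not use $F$ and yet performs asymptotically as well as one that does.

Linton and Xiao (2007) matched the local likelihood estimator of $m$ when $\sigma$ is constant. Jin, Su and Xiao (2015, JSX hereafter) did so for $m$ and $\sigma^2$ jointly. They assume that the two functions are equally smooth, and that $F$ has a smooth density with full support whose logarithmic derivatives have square-integrable envelopes. Young, Shah and Samworth (2026) match the local likelihood estimator of the mean without assuming independence, under smoothness conditions and given a smooth, consistent estimator of the conditional score.

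A separate literature studies how a rough mean affects variance estimation. For $d=1$, Wang et al. (2008) and Shen et al. (2020) show that the usual rate for $\sigma^2$ is lost, in the worst case over $F$, when $\beta_1<\beta_2/(4\beta_2+2)$. For constant variance in higher dimensions, see Robins et al. (2008), Aronow and Lopatto (2026) and Dobriban et al. (2026).

We keep the model of JSX and study adaptation for every pair $(\beta_1,\beta_2)$. There are three main findings.

First, $m$ can be estimated at the standard rate with an explicit normal limit for every continuous $F$ with finite variance. The same holds for $\log\sigma-E\log\sigma(X)$, unless $F$ is normal and $\beta_1\le d\beta_2/(4\beta_2+2d)$. When the relevant scores are square integrable, no regular estimator that knows $F$ does better. The optimal variance depends on $(\beta_1,\beta_2)$, and equals that of JSX when $\beta_1=\beta_2$.

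Second, the whole cost of not knowing $F$ falls on the single number $E\log\sigma(X)$. Put
$$\beta_*=\frac{d\beta_2}{4(\beta_2+d)},\qquad q_*=\frac{2(2\beta_2+d)}{\beta_2+d}.\tag{1.2}$$
Outside the normal exception, the result extends to $\sigma$ itself if $\beta_1>\beta_*$ and $E|\varepsilon|^{q_*}<\infty$. For $\beta_1\le d\beta_2/(4\beta_2+2d)$ we need a $\beta_2$-smooth design density here. With such a design and moment, and $d=1$, every unknown non-normal law therefore permits a rate faster than the worst-case rate of Shen et al. when $\beta_2/(4\beta_2+4)<\beta_1<\beta_2/(4\beta_2+2)$.

Third, neither threshold can be lowered. Below either one, an estimator that knows a non-normal $F$ keeps the standard rate, and no estimator keeps it for all $F$. In particular, the limit law of JSX is attainable under finite Fisher information and $q_*$ moments, and no lower moment suffices.

Several tools are borrowed. Projection on the higher-order scores of Bhattacharyya (1946) is developed by Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). Bonhomme et al. (2026) treat moment models, and Escanciano and Terschuur (2026) study the variance cost of second-order orthogonality. The special role of the normal law in such conditions was found, for partially linear models, by Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). We also use a convex location-scale criterion (Huber, 1981), the generalized jackknife (Schucany, Gray and Owen, 1971), undersmoothed independent pilots (Newey and Robins, 2018) and score fitting by integration by parts (Cox, 1985).

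The main difficulty is that $F$ cannot be estimated accurately enough to impose orthogonality to the precision of the target. Lemma A.3 shows that imposing it on the contaminated residuals is sufficient.

Section 2 describes the benchmark and the estimator, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The appendices contain the proofs.

We write $\mathcal S$ for the Schwartz functions on $\mathbb R$. The ball $H(\beta,L)$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

## 2 The Model and Estimator

### 2.1 The Efficiency Benchmark

Put $s=\log\sigma$. We use the following assumptions.

**A1.** The pairs $(X_i,\varepsilon_i)$ are IID, and $\varepsilon_i$ is independent of $X_i$. The distribution function $F$ is continuous, with mean zero and variance one.

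**A2.** $X_i$ has a density $g$ on $[0,1]^d$ with $1/L\le g\le L$.

**A3.** $(m,s)\in\mathcal H_L=H(\beta_1,L)\times H(\beta_2,L)$, where $\beta_1,\beta_2>0$.

The exponents are known, while $F$, $g$ and $L$ are not. The index $a=1$ refers to the mean and $a=2$ to the log scale. The other function, with index $b=3-a$, is the nuisance. Define
$$\rho_a=\frac{\beta_a}{2\beta_a+d},\qquad r_a=n^{-\rho_a},\qquad h_a=n^{-1/(2\beta_a+d)},$$
$$k_a=\begin{cases}0,&\beta_b>\beta_a,\\ \max\{1,\lfloor d\rho_a/\beta_b\rfloor\},&\beta_b\le\beta_a.\end{cases}$$
Thus $k_2\ge2$ exactly when $\beta_1\le d\beta_2/(4\beta_2+2d)$.

Let $D_1u(z)=u'(z)$ and $D_2u(z)=zu'(z)$. With $\inf\emptyset=\infty$, set
$$V_{a,k}=\inf\big\{\operatorname{Var}u(\varepsilon):u\in\mathcal S,\ ED_au(\varepsilon)=1,\ ED_b^ju(\varepsilon)=0\text{ for }1\le j\le k\big\}.\tag{2.1}$$
We say that the score $S_{a,j}\in L^2(F)$ exists if $ED_a^ju(\varepsilon)=E[u(\varepsilon)S_{a,j}(\varepsilon)]$ for all $u\in\mathcal S$. The usual location and scale scores are $S_{1,1}$ and $S_{2,1}$.

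**Proposition 2.1.** *Suppose that A1 holds.*

*(i) $V_{a,k}=\infty$ if and only if $a=2$, $k\ge2$ and $F$ is normal.*

*(ii) If $V_{a,k}<\infty$, all minimizing sequences in (2.1) converge after centering to one limit $u_{a,k}$ in $L^2(F)$.*

*(iii) Suppose that $S_{a,1},S_{b,1},\dots,S_{b,k}$ exist, and let $S^*$ be the residual from projecting the first on the others. Then $V_{a,k}=1/ES^{*2}$. If this is finite, $u_{a,k}=V_{a,k}S^*$.*

### 2.2 The Adaptive Estimators

We transform the responses and then apply an ordinary linear smoother. Fix $a$, and suppose first that $k=k_a\ge1$.

The tuning constants are a small $c>0$ and an integer $J$. Put $N=\lceil1/c\rceil$ and $B=\lfloor n^c\rfloor^2$. Let $\alpha_1,\dots,\alpha_N$ solve
$$\sum_{l=1}^N\alpha_ll^{-j}=1\{j=0\},\qquad j=0,\dots,N-1.\tag{2.2}$$
Partition $[0,1]^d$ into dyadic cubes, called *cells*, of side $\ell$ with $\ell^d\asymp n^{3c-1}$. The last $\lceil n^{1-c/2}\rceil$ observations are auxiliary, and the other $n'$ form the main sample. A *batch* consists of the next $B$ unused auxiliary observations in a given cell.

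1. *Nuisance estimates.* Let
$$\chi(z)=\big(z(1+z^2)^{-1/2},\ (1+z^2)^{-1/2}-1/2\big).$$
For $\tau\in[-J,J]^2$, regress $\chi((Y_i-\tau_1)e^{-\tau_2})$ within a batch on polynomials in $X_i$ of degree $\lceil\beta_1\wedge\beta_2\rceil-1$. Call the fitted value $\hat\Psi_x(\tau)$. Set the fit to zero if the empirical Gram matrix, in a basis orthonormal for the uniform law on the cell, has an eigenvalue below $1/(2J^2)$. Let $T(\Psi)$ be the lexicographically first minimizer of $|\Psi|$ on $[-J,J]^2$. Given $N$ batches, let $W_l(x)$ be the $b$th coordinate of $T$ applied to the average of the first $l$ fits.

2. *Starting value.* Use one batch in each cell. For $a=2$, put $\tilde\theta(x)=T_2(\hat\Psi_x)$. For $a=1$, split the batch into $\sqrt B$ equal groups and let $\tilde\theta$ be the median of the group means of $Y$.

3. *Calibration.* Define the residual $R(y,x,w)$ as $(y-\tilde\theta(x))e^{-w}$ for $a=1$, and as $(y-w)e^{-\tilde\theta(x)}$ for $a=2$. From each cell take one new auxiliary observation $(X,Y)$ and $N$ new batches. Let $\mathbb Au$ be the average over cells of $\sum_l\alpha_lu(R(Y,X,W_l(X)))$. Among the functions $u(z)=\sum_{j=1}^Jv_jz^{j-1}e^{-z^2/2}$, solve
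$$\min\ \mathbb A(u^2)-(\mathbb Au)^2+|v|^2/J\quad\text{subject to}\quad\mathbb AD_au=1,\ \ \mathbb AD_b^ju=0\ (1\le j\le k).\tag{2.3}$$
Obtain $\hat u$ by adding to the solution the constant that makes $\mathbb A\hat u=\mathbb A\iota_a$, where $\iota_1(z)=z$ and $\iota_2=0$. Put
$$Z(y,x,w)=\tilde\theta(x)+\begin{cases}e^w\hat u(R(y,x,w)),&a=1,\\ \hat u(R(y,x,w)),&a=2.\end{cases}$$

4. *Update.* With another new observation and $N$ new batches in each cell, form $\sum_l\alpha_lZ(Y,X,W_l(X))$. Regress these values on polynomials of degree $\lceil\beta_a\rceil-1$ within dyadic cubes of side $\asymp h_a$. The fit is the new $\tilde\theta$.

5. *Transformed responses.* Perform Steps 3 and 4 a total of $N$ times, and then Step 3 once more. With $N$ final batches in each cell, put
$$Z_i=\sum_l\alpha_lZ(Y_i,X_i,W_l(X_i)),\qquad i\le n'.$$
The output is $Y^*_{1,i}=Z_i$ for $a=1$, and $Y^*_{2,i}=Z_i-\sum_jZ_j/n'$ for $a=2$.

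If $k_a=0$, first run this procedure for the target $b$, with $\beta_b$ replaced by $\beta_b'=\beta_b\wedge2\beta_a$. That run has $k=1$. Then run the procedure for $a$, with every $W_l$ equal to the last $\tilde\theta$ of the first run. If any step is undefined, the output is zero.

## 3 The Main Results

### 3.1 The Mean and the Shape of the Variance Function

Put $\vartheta_1=m$ and $\vartheta_2=s-Es(X)$. The function $\vartheta_2$ determines all ratios $\sigma(x)/\sigma(x')$. Write $\sigma_1=\sigma$ and $\sigma_2=1$.

**Theorem 3.1.** *There are $c>0$ and $J=J_n\to\infty$, depending only on $(d,\beta_1,\beta_2)$, with the following property. Suppose that A1–A3 hold and $V_{a,k_a}<\infty$. For any weights $w_i$ that are functions of $X_1,\dots,X_{n'}$,*
$$\sum_{i\le n'}w_i\big\{Y^*_{a,i}-\vartheta_a(X_i)-\sigma_a(X_i)u_{a,k_a}(\varepsilon_i)\big\}=o_p\big(\|w\|_2+r_a\|w\|_1\big)\tag{3.1}$$
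*uniformly over $\mathcal H_L$.*

For local polynomial smoothing we add one assumption.

**A4.** The point $x$ is interior and $g$ is continuous at $x$. The kernel $K$ is a bounded, compactly supported density. The degree satisfies $p\ge\lceil\beta_a\rceil-1$, and the bandwidth satisfies $h=O(h_a)$ and $nh^d\to\infty$.

Let $P(z)$ be the vector of monomials of degree at most $p$. Let $\hat\gamma_a$ be the coefficient vector from regressing $Y^*_{a,i}$ on $P((X_i-x)/h)$ with weights $K((X_i-x)/h)$. Put $M=\int PP^\top K$, $\Gamma=\int PP^\top K^2$, and
$$\gamma_{a,h}=M^{-1}\int P(z)K(z)\vartheta_a(x+hz)\,dz,\qquad\Omega_a=\frac{\sigma_a^2(x)V_{a,k_a}}{g(x)}M^{-1}\Gamma M^{-1}.$$
If $\vartheta_a$ is $C^{p+1}$, then $\gamma_{a,h}$ equals the scaled Taylor coefficients plus the usual bias of order $h^{p+1}$, up to $o(h^{p+1})$.

**Corollary 3.2.** *Suppose that A1–A4 hold and $V_{a,k_a}<\infty$. Along every uniformly convergent sequence of parameters in $\mathcal H_L$,*
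$$\sqrt{nh^d}\,(\hat\gamma_a-\gamma_{a,h})\xrightarrow{d}N(0,\Omega_a).$$
*If $\beta_1=\beta_2$, the convergence is joint in $a=1,2$, with covariance matrix*
$$g(x)^{-1}\operatorname{Var}\big\{(\sigma(x)u_{1,1}(\varepsilon),\,u_{2,1}(\varepsilon))^\top\big\}\otimes M^{-1}\Gamma M^{-1}.$$

The next theorem shows that knowing $F$ would not help. Fix $v\ne0$ and $(m^0,s^0)\in\mathcal H_{L'}$ with $L'<L$. Call an estimator $T_n$ *regular with limit $G$* if $\sqrt{nh^d}(T_n-v^\top\gamma_{a,h})$ converges in law to $G$ along every sequence in $\mathcal H_L$ that tends uniformly to $(m^0,s^0)$. The estimator may depend on $F$, $g$ and $(m^0,s^0)$. We measure efficiency by concentration, as in Wolfowitz (1965).

**Theorem 3.3.** *Suppose that A1–A4 hold with $h\asymp h_a$, that $F$ has a density, and that $S_{a,1},S_{b,1},\dots,S_{b,k_a}$ exist. If $V_{a,k_a}=\infty$, no regular estimator exists. Otherwise, every regular limit $G$ gives each interval of length $2z$ a probability of at most*
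$$\Pr\{|N(0,v^\top\Omega_av)|\le z\}.$$
*The same holds with $s$ in place of $\vartheta_2$.*

The estimator $v^\top\hat\gamma_a$ attains this bound. Specialized to model (1.1), the variance of Young, Shah and Samworth (2026) corresponds to $V_{1,0}$, and those of JSX to $V_{a,1}$. Section 4 shows that the later values can be strictly larger.

### 3.2 The Level of the Variance Function

Recall $\beta_*$ and $q_*$ from (1.2).

**Theorem 3.4.** *Suppose that A1–A3 hold and $V_{2,k_2}<\infty$. In each of the following cases there are transformed responses for which Theorem 3.1, and under A4 also Corollary 3.2, hold with $s$ in place of $\vartheta_2$:*

*(i) $F$ is known;*

*(ii) $F$ is unknown, $E|\varepsilon|^{q_*}<\infty$, $\beta_1>\beta_*$, and either $k_2\le1$ or $g\in H(\beta_2,L)$.*

*In both cases there are also transformed responses for which these results hold with $(\sigma^2,2\sigma^2)$ in place of $(\vartheta_2,\sigma_2)$.*

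Take $\beta_1=\beta_2=p+1$ and suppose that $S_{1,1}$ and $S_{2,1}$ exist. Then $k_1=k_2=1$, and by Proposition 2.1 the covariance matrix of $(u_{1,1},u_{2,1})$ is the inverse Fisher information. Theorem 3.4(ii) therefore gives the limit law of Theorems 3.1 and 3.3 of JSX, for both of their link functions. It needs no further smoothness, support or envelope condition on the error density.

**Theorem 3.5.** *Fix $g$ satisfying A2, a point $x$, and a variable $\varepsilon_0$ whose law is as in A1. Let $T_n$ be any sequence of estimators of $s(x)$. In each of the following cases there is a fixed error law $F$, satisfying A1, under which $T_n-s(x)$ fails to be $O_p(r_2)$ uniformly over $\mathcal H_L$.*

*(i) $\beta_1<\beta_*$. Here $F$ is the standardized law of $\varepsilon_0$ plus an independent normal variable, whose variance can be taken arbitrarily small.*

*(ii) $2\le q<q_*$ and $E|\varepsilon_0|^q<\infty$. Here $F$ is a non-normal standardized scale mixture of the law of $\varepsilon_0$, with finite $q$th moment.*

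In (i), $F$ is non-normal whenever $\varepsilon_0$ is. By Theorem 3.4(i), both failures are then caused solely by ignorance of $F$.

Part (ii) also shows that the theorems of JSX need a moment condition beyond their stated assumptions. Their Remark C1 does use a fourth moment. Indeed, if $\varepsilon_0$ is a standardized Student variable, the mixtures in our proof have densities with $|f^{(j)}(z)|\le C_j(1+|z|)^{-j}f(z)$ for all $j$. These densities satisfy their Assumptions A1 and A2.

## 4 Examples

We illustrate the results by exact calculations.

**Gamma errors.** Let $\varepsilon=(G-\nu)/\sqrt\nu$, where $G$ is gamma with shape $\nu>2k$ and $k\ge1$. The functions $1,S_{1,1},\dots,S_{1,k}$ span the polynomials of degree at most $k$ in $1/G$, and $S_{2,1}-G$ lies in this span. Hence $1/V_{2,k}$ is the minimum of $E[G^{-2k}Q(G)^2]$ over monic polynomials $Q$ of degree $k+1$. The norm formula for Laguerre polynomials gives
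$$V_{2,k}=\frac{(\nu-1)(\nu-2)\cdots(\nu-k+1)}{(k+1)!},$$
where the empty product is one. Direct calculation gives $V_{2,0}=(\nu-2)/(2\nu)$.

Table 1: Gamma errors with $\nu=10$, uniform design, $d=1$, $\beta_2=2$

| $\beta_1$ | $k_2$ | $V_{2,k_2}$ | Adaptation for $\vartheta_2$ | Adaptation for $\sigma$ |
|---|---|---|---|---|
| $(2,\infty)$ | 0 | 2/5 | yes | yes |
| $(1/5,2]$ | 1 | 1/2 | yes | yes |
| $(1/6,1/5]$ | 2 | 3/2 | yes | yes |
| $(2/15,1/6)$ | 2 | 3/2 | yes | no |
| $(1/10,2/15]$ | 3 | 3 | yes | no |

Here "no" means failure under small normal perturbations of this law, as in Theorem 3.5(i).

**Asymmetry and the mean.** For symmetric $F$, taking the odd part of $u$ in (2.1) shows that $V_{1,k}=V_{1,0}$ for all $k$.

In contrast, let $\varepsilon=Ue^G$. Here $G$ is standard normal, and $U$ is an independent, asymmetric two-point variable with mean zero and variance $e^{-2}$. Then $S_{1,1}=(1+G)/\varepsilon$, and $S_{2,j}$ is the $j$th Hermite polynomial in $G$. Exponential tilting gives $E[S_{1,1}S_{2,j}]=(-1)^{j-1}j\sqrt e\,EU^{-1}\ne0$. Therefore
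$$1/V_{1,k}=2e^2EU^{-2}-e\,(EU^{-1})^2\sum_{j=1}^kj^2/j!,$$
and $V_{1,k}$ increases strictly with $k$.

## 5 Conclusions

Under A1–A3 and the score conditions of Theorem 3.3, adaptation holds for the mean at all smoothness levels. It also holds for the shape of the variance function, apart from the normal exception. For the level of the variance it is limited by the thresholds $\beta_*$ and $q_*$.

We have not settled the level problem at $\beta_1=\beta_*$, or for rough design densities when $k_2\ge2$. The estimator uses the smoothness exponents, and $J_n$ comes from a diagonal argument. We make no claim about finite-sample performance.

# APPENDIX

## A Notation and Preliminary Results

Fix $a$, and write $k=k_a$ and $r=r_a$. Put $\delta=\ell^{\beta_b}$ if $k\ge1$, and $\delta=n^{2c-\beta_b'/(2\beta_b'+d)}$ if $k=0$. Choose $c<1/2$ so small that, for both targets and any preliminary run,
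$$\ell^{\beta_1\wedge\beta_2\wedge1}+\delta+rn^{2c}=O(n^{-3c}),\qquad\delta^{k+1}+\ell^{d/2}\log n=O(rn^{-c}).\tag{A.1}$$
This is possible because $\rho_a<1/2$, because $(k+1)\beta_b/d>\rho_a$ when $k\ge1$, and because $\beta_b'>\beta_a$ when $k=0$.

**Lemma A.1.** *Under A1, the map $\Psi_F(\tau)=E\chi((\varepsilon-\tau_1)e^{-\tau_2})$ has a zero $(\mu_F,\lambda_F)$. For some $c_F>0$ and all $\tau\in\mathbb R^2$,*
$$|\Psi_F(\tau)|\ge c_F\min\{1,|\tau-(\mu_F,\lambda_F)|\}.$$

**Proof.** The function $(\mu,y)\mapsto E\{y^2+(\varepsilon-\mu)^2\}^{1/2}-y/2$ is convex and coercive on $y\ge0$. Its right derivative in $y$ at zero is $-1/2$, since $F$ is continuous. It therefore has a minimizer with $y>0$. The Hessian there is positive definite, because the null direction $(\mu-\varepsilon,y)$ of the integrand's Hessian varies with $\varepsilon$.

Up to the sign of its first coordinate, the gradient is $\Psi_F(\mu,\log y)$. The bound holds near the minimizer by the Hessian. It holds elsewhere because radial derivatives of a convex function are nondecreasing. ∎

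It follows that $\Psi_x(\tau)=E[\chi((Y-\tau_1)e^{-\tau_2})\mid X=x]$ vanishes at $\theta^\dagger(x)=(m(x)+\mu_F\sigma(x),\,s(x)+\lambda_F)$.

Let $\mu=\mu_F$ if $a=2$ and $k\ge1$, and let $\mu=0$ otherwise. For $\zeta\in\mathbb R$, define
$$\theta^\zeta=(m+\mu\sigma,\ s+\lambda_F+\zeta),\qquad\varepsilon^\zeta=(\varepsilon-\mu)e^{-\lambda_F-\zeta}.$$
Then $Y=\theta_1^\zeta(X)+e^{\theta_2^\zeta(X)}\varepsilon^\zeta$. Let $u_J$ be the solution of (2.3) with $\mathbb Au$ replaced by $Eu(\varepsilon^0)$, centered so that $Eu_J(\varepsilon^0)=0$.

Let $\mathcal P_J$ be the set of $(F,g,m,s)$ that satisfy A1–A3 with $L=J$ and the following conditions.

- For all $x$ and $\tau$, $\theta^\dagger(x)\in[1-J,J-1]^2$ and $|\Psi_x(\tau)|\ge J^{-1}\min\{1,|\tau-\theta^\dagger(x)|\}$.
- The $(k+1)\times J$ constraint matrix defining $u_J$ has $k+1$ singular values of at least $1/J$. The corresponding condition holds for any preliminary run.

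In the rest of this appendix $J$ is fixed. Constants in $O(\cdot)$ depend only on $(J,d,\beta_1,\beta_2)$, and bounds on functions are uniform in $x$. The abbreviation w.h.p. means with conditional probability tending to one, uniformly over $\mathcal P_J$ and the histories considered.

Extend the auxiliary sample to an infinite IID sequence. The successive observations in a cell are then IID, and different cells are independent. The procedure uses $O(n^{2c})$ observations per cell, whereas the expected supply is at least of order $n^{5c/2}$. By Chernoff's bound, w.h.p. the extension is not used.

**Lemma A.2.** *W.h.p. the starting value is $\theta^0_a+O(n^{-c/2})$. If $k\ge1$, there is a nonrandom function $\bar w=\theta_b^0+O(\delta)$ such that $E|W_l(x)-\bar w(x)|^4=O(n^{-4c})$ and, for all $\phi\in C^N[-J,J]$,*
$$E\sum_l\alpha_l\phi(W_l(x))=\phi(\bar w(x))+O(\|\phi\|_{C^N}/n).\tag{A.2}$$

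**Proof.** Let $\mathbb H$ be the $L^2$ Sobolev space of order $N+2$ of maps $[-J,J]^2\to\mathbb R^2$. It embeds in $C^N$. Since $|\chi^{(j)}(z)|\le C_j(1+|z|)^{-j}$, the functions $\tau\mapsto\chi((y-\tau_1)e^{-\tau_2})$ are bounded in $\mathbb H$ uniformly in $y$. For the same reason, $\Psi_x$ is a smooth $\mathbb H$-valued function of $(m(x),s(x))$, with derivative bounds independent of $F$. On each cell it is therefore within $O(\ell^\beta)$ of a polynomial of the degree used in Step 1, where $\beta=\beta_1\wedge\beta_2$.

The population Gram matrix has eigenvalues at least $J^{-2}$. So the safeguard in Step 1 is triggered with probability exponentially small in $B$. Otherwise the regression weights are $O(1/B)$ and reproduce polynomials. Given the covariates, each coefficient of the stochastic part of the fit is a sum of independent centered elements of $\mathbb H$ with norms $O(1/B)$. The Marcinkiewicz–Zygmund inequality in Hilbert space and (A.1) give, for each fixed $j\ge2$,
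$$\|E\hat\Psi_x-\Psi_x\|=O(\ell^\beta),\qquad E\sup_{x\in\text{cell}}\|\hat\Psi_x-\Psi_x\|^j=O(n^{-cj}).\tag{A.3}$$

On $\mathcal P_J$, the Jacobian of $\Psi_x$ at its zero has an inverse of norm at most $J$. By the implicit function theorem and the lower bound on $|\Psi_x|$, every $\Psi$ in an $\mathbb H$-ball of fixed radius around $\Psi_x$ has a unique zero. On that ball $T$ is $C^N$ with bounded derivatives. Moreover $T$ is bounded everywhere.

The claim about the starting value for $a=2$ follows from (A.3) with large $j$ and a union bound. For $a=1$, each group mean is within $O(n^{-c/2})$ of $m$ on the cell with probability at least $3/4$. Hoeffding's inequality for the median and a union bound give the claim.

For $k\ge1$ we have $\beta=\beta_b$. Put $\bar w(x)=T_b(E\hat\Psi_x)$. The bias and fourth-moment bounds follow from (A.3).

Finally, expand $\phi\circ T_b$ at $E\hat\Psi_x$ to degree $N-1$. For an increment $\Delta$, the remainder is $O(\|\phi\|_{C^N}\|\Delta\|^N)$. This also holds outside the ball, because $T$ is bounded. By (A.3) and $cN\ge1$, the expected remainder is $O(\|\phi\|_{C^N}/n)$.

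Evaluate the term of degree $j\ge1$ at the mean of $l$ IID centered increments. Terms in which an index occurs only once have mean zero. Counting the other terms shows that the expectation is a polynomial in $1/l$ of degree less than $N$ with no constant term. By (2.2), its weighted sum vanishes. ∎

When $k=0$, let $\bar w$ be the common value of the $W_l$. Then (A.2) is trivial, conditionally on the preliminary run. In all cases, let $\bar Z(x,w)$ be the mean of $Z(Y,x,w)$ for a new response at $X=x$, with $\tilde\theta$ and $\hat u$ held fixed.

**Lemma A.3.** *Suppose that, before a calibration step,*
$$\tilde\theta=\theta_a^\zeta+O(\kappa),\qquad\bar w=\theta_b^\zeta+O(\delta),$$
*where $\zeta$ is a constant determined by the past, $\kappa\ge r$, and $\kappa+|\zeta|=O(n^{-c/2})$. Put $\varrho=rn^{-c}+(\delta+\kappa)\kappa$. Then w.h.p.:*

*(i) the coefficients of $\hat u-u_J$, including the constant, are $O(n^{-c/2})$;*

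*(ii) $\bar Z(x,\bar w(x))=\theta_a^{\zeta'}(x)+O(\varrho)$, where $\zeta'=\zeta$ if $a=1$, and $\zeta'=\zeta+O(\kappa)$ is a constant determined by the past if $a=2$;*

*(iii) if $k\ge1$, then $\partial_w\bar Z(x,\bar w(x))=O(\delta+\kappa)$.*

**Proof.** Given $X=x$, the residual at $w=\bar w(x)$ is $t_1(x)+e^{t_2(x)}\varepsilon^\zeta$, where
$$t=\big((m-\tilde\theta)e^{-\bar w},\ \theta_2^\zeta-\bar w\big)\ \ (a=1),\qquad t=\big((\theta_1^\zeta-\bar w)e^{-\tilde\theta},\ \theta_2^\zeta-\tilde\theta\big)\ \ (a=2).$$
Thus $t_a=O(\kappa)$ and $t_b=O(\delta)$.

Write $\Lambda_tu=Eu(t_1+e^{t_2}\varepsilon^\zeta)$. If $u$ is a constant plus a Schwartz function, the derivatives of $\Lambda_tu$ in $t$ are locally bounded, uniformly in $F$. Hence, for $0\le i\le k$,
$$\Lambda_{t(x)}u=\sum_{j=0}^i\frac{t_b(x)^j}{j!}\Lambda_0D_b^ju+t_a(x)\Lambda_0D_au+O\big(\delta^{i+1}+(\delta+\kappa)\kappa\big).\tag{A.4}$$

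Let $\pi$ be the equal-weight mixture of the laws of $X$ given its cell. The quantity $\mathbb Au$ averages $\ell^{-d}$ independent terms with bounded variances. By (A.1), (A.2) and Chebyshev's inequality, w.h.p.
$$\mathbb Au=\int\Lambda_{t(x)}u\,d\pi(x)+O(rn^{-c})\tag{A.5}$$
for the finitely many basis functions, products and derivatives that enter Step 3. This includes $\iota_1$, for which the norm in (A.2) is $O(1+|Y|)$. By linearity, (A.5) also holds for random combinations with bounded coefficients.

The matrices in (2.3) are therefore within $O(n^{-c/2})$ of those defining $u_J$. The ridge term and the singular value bound make the solution locally Lipschitz in these matrices. Also $\mathbb A\iota_a=O(n^{-c/2})$, since $\Lambda_t\iota_1=t_1$ when $a=1$. This proves (i).

Put $A_j=\Lambda_0D_b^j\hat u$. Apply (A.5) and (A.4), with $i=k-j$, to the constraint $\mathbb AD_b^j\hat u=0$. This gives
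$$|A_j|\le C\Big(\sum_{i=1}^{k-j}\delta^i|A_{j+i}|+\delta^{k+1-j}+\kappa\Big),\qquad1\le j\le k.$$
Backward induction from $j=k$ yields
$$A_j=O(\delta^{k+1-j}+\kappa).\tag{A.6}$$
These errors can be much larger than $r$, but $A_j$ is multiplied by $t_b^j=O(\delta^j)$ in (A.4). The remaining constraint gives $\Lambda_0D_a\hat u=1+O(\delta+\kappa)$. Using (A.4) with $i=k$, we obtain
$$\Lambda_{t(x)}\hat u=A_0+t_a(x)+O(\varrho).$$

For $a=1$, the equation $\mathbb A\hat u=\mathbb A\iota_1$ gives $A_0=O(\varrho)$. Therefore $\bar Z=\tilde\theta+e^{\bar w}t_1+O(\varrho)=m+O(\varrho)$. For $a=2$, the equation $\mathbb A\hat u=0$ gives $A_0=-\int t_2\,d\pi+O(\varrho)$. This proves (ii), with $\zeta'=\zeta-\int t_2\,d\pi$ in the second case.

If $k\ge1$, then (A.6) gives $\partial_{t_b}\Lambda_t\hat u=O(\delta+\kappa)$ at $t=t(x)$. Also $\Lambda_{t(x)}\hat u=O(\kappa)$. The derivative $\partial_w\bar Z$ equals $e^w(1-t_1\partial_{t_1}-\partial_{t_2})\Lambda_t\hat u$ for $a=1$, and $-e^{-\tilde\theta}\partial_{t_1}\Lambda_t\hat u$ for $a=2$. This proves (iii). ∎

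**Lemma A.4.** *After the $N$ updates, w.h.p. the hypotheses of Lemma A.3 hold with $\kappa=rn^{2c}$.*

**Proof.** Let $k\ge1$. By Lemma A.2, the hypotheses hold initially with $\zeta=0$ and $\kappa=n^{-c/2}$.

Each cube in Step 4 contains of order $(h_a/\ell)^d\asymp r^{-2}n^{-3c}$ points, one in each cell. In a basis orthonormal for the uniform law on the cube, its Gram matrix is a Riemann sum that tends to the identity. The regression weights are thus $O(r^2n^{3c})$.

Given the covariates and the past, the responses in Step 4 are bounded and independent. By (A.2) and Lemma A.3, their means are $\theta_a^{\zeta'}+O(\varrho)$. Polynomial approximation of $\theta_a^{\zeta'}$ costs $O(r)$. By Hoeffding's inequality, w.h.p. the stochastic error is $O(rn^{3c/2}\log n)$ in all cubes.

One update therefore replaces $\kappa$ by $rn^{2c}+n^{-c/2}\kappa$ and changes $\zeta$ by $O(\kappa)$. Since $n^{-cN/2}\le n^{-1/2}\le r$, the claim follows.

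For $k=0$, the case just proved applies to the preliminary run. It gives $\bar w=\theta_b^\zeta+O(\delta)$ with $\zeta=O(n^{-c/2})$. The same iteration then applies. ∎

## B Proofs of the Main Results

### B.1 Proof of Proposition 2.1

Suppose that $c_0ED_au+\sum_{j=1}^kc_jED_b^ju=0$ for all $u\in\mathcal S$. Smooth cutoffs and dominated convergence extend this relation to the test functions used below.

For $a=1$, the choice $u(z)=z$ gives $c_0=0$. The choice $u(z)=|z|^{it}$, with cutoffs at zero and infinity, then gives $\sum_jc_j(it)^jE|\varepsilon|^{it}=0$. Since $E|\varepsilon|^{it}\ne0$ near $t=0$, all $c_j$ vanish.

For $a=2$, let $\phi$ be the characteristic function of $F$. The choice $u(z)=e^{itz}$ gives
$$c_0t\phi'(t)+\sum_{j=1}^kc_j(it)^j\phi(t)=0.$$
If $c_0=0$, all $c_j$ vanish. Otherwise $\phi$ is the exponential of a polynomial of degree at most $k$. By Marcinkiewicz (1939), a polynomial whose exponential is a characteristic function has degree at most two. So $F$ is normal and $k\ge2$.

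In all other cases the constraints are linearly independent, and hence feasible. In the exceptional case, Stein's identity $ED_2u=ED_1^2u$ makes them infeasible. This proves (i).

The centered feasible functions form a convex set, so (ii) follows from the parallelogram law.

For (iii), cutoffs of the constant function show that the scores have mean zero. A feasible $u$ thus has $\operatorname{Cov}(u,S^*)=1$, so that $\operatorname{Var}u\ge1/ES^{*2}$. Conversely, approximate $S^*/ES^{*2}$ in $L^2(F)$ by Schwartz functions. The errors in the constraints tend to zero and can be corrected by linear independence. In the infeasible case, $S^*=0$. ∎

### B.2 Proof of Theorem 3.1 and Corollary 3.2

Fix $J$. Let $\mathcal F$ be generated by the main covariates and all auxiliary data preceding the final batches. We allow any $\mathcal F$-measurable weights. Work on the $\mathcal F$-event where Lemma A.4 and the conclusions of Lemma A.3 hold, and where each cell contains $O(n^{3c})$ main observations. Its probability tends to one uniformly on $\mathcal P_J$.

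Define $\bar u_J(\varepsilon)=e^{\lambda_F}u_J(\varepsilon^0)$ for $a=1$, and $\bar u_J(\varepsilon)=u_J(\varepsilon^0)$ for $a=2$. Put
$$\xi_i=Z_i-\theta_a^{\zeta'}(X_i)-\sigma_a(X_i)\bar u_J(\varepsilon_i).$$
Let $\mathcal F'$ add the final batches to $\mathcal F$. We split $\xi_i$ into three parts.

First, $E(\xi_i\mid\mathcal F)=O(rn^{-c})$, by (A.1), (A.2) and Lemma A.3(ii).

Second, $\xi_i'=E(\xi_i\mid\mathcal F')-E(\xi_i\mid\mathcal F)$ vanishes if $k=0$. If $k\ge1$, Lemma A.3(iii) gives
$$|\bar Z(x,W_l)-\bar Z(x,\bar w)|\le C\big(n^{-3c}|W_l-\bar w|+|W_l-\bar w|^2\big).$$
Hence $E(\xi_i'^2\mid\mathcal F)=O(n^{-4c})$. These variables are conditionally independent across cells. The Cauchy–Schwarz inequality within cells shows that $\sum w_i\xi_i'$ has conditional variance $O(n^{-c}\|w\|_2^2)$.

Third, the variables $\xi_i-E(\xi_i\mid\mathcal F')$ are independent and centered given $\mathcal F'$. By Lemma A.3(i) and the boundedness of $D_1\hat u$ and $D_2\hat u$,
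$$|\xi_i|\le C\Big(n^{-c/2}+\sum_l|W_l(X_i)-\bar w(X_i)|\Big).$$
Their second moments given $\mathcal F$ are therefore $O(n^{-c})$.

Together these bounds give
$$E\Big[\Big(\sum w_i\xi_i\Big)^2\,\Big|\,\mathcal F\Big]\le C_Jn^{-c}(\|w\|_2+r\|w\|_1)^2.\tag{B.1}$$
Choose $J_n\to\infty$ so slowly that the exceptional probabilities on $\mathcal P_{J_n}$ tend to zero, and that all constants depending on $J_n$ are $n^{o(1)}$. This choice involves only $(d,\beta_1,\beta_2)$.

The change of variables defining $\bar u_J$ maps the feasible set for $\varepsilon^0$ bijectively onto that for $\varepsilon$. For $a=2$, the shift by $\mu$ adds a multiple of $ED_1u$ to the normalization. This term is zero because either $k\ge1$ or $\mu=0$.

The union of the spaces in Step 3 is the span of the Hermite functions, which is dense in $\mathcal S$. By Section B.1, the constraints therefore have full rank on a finite span. Adding columns cannot reduce their smallest singular value. With Lemma A.1, this shows that $\mathcal P_J$ contains the given $F$ and $g$ and all of $\mathcal H_L$ for large $J$.

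Density and full rank also allow any feasible function to be approximated by feasible elements of these spans. Since the ridge coefficient tends to zero, $\bar u_J$ is a centered minimizing sequence for (2.1). Thus $\bar u_{J_n}\to u_{a,k}$ in $L^2(F)$, and replacing one by the other costs $o_p(\|w\|_2)$.

For $a=1$ this proves (3.1). For $a=2$, with $\zeta^*=\lambda_F+\zeta'$, it proves
$$\sum w_i\{Z_i-s(X_i)-\zeta^*-u_{2,k}(\varepsilon_i)\}=o_p(\|w\|_2+r\|w\|_1).\tag{B.2}$$
Equal weights give $\sum Z_i/n'=Es(X)+\zeta^*+o_p(r)$, and (3.1) follows.

For the corollary, the local polynomial weights satisfy $\|w\|_1=O_p(1)$ and $\|w\|_2=O_p((nh^d)^{-1/2})$. Also $r+h^{\beta_a}=O((nh^d)^{-1/2})$. Subtract from $\vartheta_a$ its Taylor polynomial of degree $\lceil\beta_a\rceil-1$, which both the smoother and $\gamma_{a,h}$ reproduce. The remainder is $O(h^{\beta_a})$ on the window. Chebyshev's inequality and continuity of $g$ then give $\sum w_i\vartheta_a(X_i)=\gamma_{a,h}+o_p(h^{\beta_a})$. Lindeberg's theorem, applied to the terms $\sigma_a(X_i)u_{a,k}(\varepsilon_i)$, gives both limits. ∎

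### B.3 Proof of Theorem 3.3

*The alternatives.* In this proof $r=(nh^d)^{-1/2}\asymp r_a$, and $\ell$ and $\delta$ are redefined. Write $S^*=S_{a,1}-\sum_{j\le k}c_jS_{b,j}$, with $c_1=0$ if $k=0$. Let $K_v=v^\top M^{-1}PK$. Take $\lambda\in C_c^\infty(\mathbb R^d)$ with $\varsigma=\sigma_a^0(x)\int K_v\lambda>0$, and put $\lambda_n=\lambda((\cdot-x)/h)$.

For small constants $\eta,c_0>0$, let $\ell=(\eta/n)^{1/d}$ and $\delta=c_0\ell^{\beta_b}$. Take a smooth $\varphi\ge0$ that is supported in $(-1,1)^d$ and positive on $[-1/2,1/2]^d$. Put $\varphi_j=\varphi/\{\sum_{l\in\mathbb Z^d}\varphi(\cdot-l)^j\}^{1/j}$, so that
$$\sum_l\varphi_j(\cdot-l)^j=1.\tag{B.3}$$
Let $\omega$ be a smooth density supported in $(-1,1)$, and let $\omega_\delta=\delta^{-1}\omega(\cdot/\delta)$. For $2\le j\le k$, draw independent variables $\xi_{jl}$ with densities
$$\nu^t_{jl}=(2\delta)^{-1}1_{[-\delta,\delta]}-t\,r\,c_j\lambda_n(\ell l)(-1)^j\omega_\delta^{(j)}.$$
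If $k\ge2$, then $k\beta_b/d\le\rho_a$, so $r\delta^{-k}$ is bounded in $n$. For $0\le t\le t_0(\eta)$, these densities therefore lie between $1/(4\delta)$ and $1/\delta$ on $[-\delta,\delta]$.

Set $m=m^0+\sigma^0(x)\Delta_1$ and $s=s^0+\Delta_2$, where
$$\Delta_a=tr\lambda_n,\qquad\Delta_b=-trc_1\lambda_n+\sum_{j=2}^k\sum_l\xi_{jl}\varphi_j(\cdot/\ell-l).$$
Since $\beta_b\le\beta_a$ when $k\ge1$, the relevant Hölder norms of these perturbations are $O(t+c_0)$. For small $t_0$ and $c_0$, the parameters lie in $\mathcal H_L$. They converge to $(m^0,s^0)$ uniformly in $\xi$.

Let $P_t$ be the resulting mixture law. The target does not depend on $\xi$, and it moves by $tr\varsigma+o(r)$. Subtracting $Es(X)$ changes this shift only by $O(rh^d)$. Regularity gives
$$r^{-1}\{T_n-v^\top\gamma_{a,h}(m^0,s^0)\}\xrightarrow{d}G(\cdot-t\varsigma)\quad\text{under }P_t.\tag{B.4}$$

*Clusters.* Join two design points if their maximum-norm distance is at most $2\ell$. Given the design, the connected components are independent under $P_t$. Only those meeting a cube $\mathcal W$ of side $O(h)$ around $x$ depend on $t$.

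Standardize the responses by $m^0$ and $\sigma^0$. Let $f$ be the error density, and put $U_\tau q(z)=e^{-\tau_2}q((z-\tau_1)e^{-\tau_2})$. Given $\xi$, a cluster has density
$$Q=\bigotimes_iU_{\tau^i}f,\qquad\tau^i=\Big(\frac{\sigma^0(x)}{\sigma^0(X_i)}\Delta_1(X_i),\ \Delta_2(X_i)\Big).$$
For the scores assumed to exist, their definition gives
$$\partial_{\tau_1}^jU_\tau f=e^{-j\tau_2}U_\tau(S_{1,j}f),\qquad\partial_{\tau_2}^jU_\tau f=U_\tau(S_{2,j}f).\tag{B.5}$$
These identities hold weakly. They hold in $L^1$ because the right sides are $L^1$-continuous in $\tau$.

Let $p_t=\int Q\,d\nu^t$ be the cluster density. Integration by parts yields
$$\dot p_t=\int\partial_tQ\,d\nu^t-r\sum_{j\ge2,\,l}c_j\lambda_n(\ell l)\int\partial_{\xi_{jl}}^jQ\,d\nu^{t,jl}.\tag{B.6}$$
Here $\nu^{t,jl}$ replaces the factor $\nu^t_{jl}$ by $\omega_\delta$, so $\nu^{t,jl}\le C\nu^t$.

For a cluster of size $n_0$, the sum has $O(n_0)$ nonzero terms. By (B.5) and Leibniz's rule, $\partial_{\xi_{jl}}^jQ=RQ$, where $R$ is a combination of products of scores of distinct observations and $\int R^2Q\le Cn_0^{2j}$. The same bound with $j=1$ holds for $r^{-1}\partial_tQ$. By Cauchy–Schwarz,
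$$\Big(\int RQ\,d\nu^{t,jl}\Big)^2\Big/p_t\le C\int R^2Q\,d\nu^{t,jl}.\tag{B.7}$$
Thus $\|\dot p_t/\sqrt{p_t}\|_2\le Crn_0^{k+1}$, with $C$ independent of $\eta$. Moreover,
$$\sqrt{p_t}-\sqrt{p_0}=\int_0^t\frac{\dot p_y}{2\sqrt{p_y}}\,dy,$$
as follows by differentiating $(p_y+\epsilon)^{1/2}$ and letting $\epsilon\downarrow0$. So the squared Hellinger distance for the cluster is at most $Ct^2r^2n_0^{2k+2}$.

Counting spanning trees shows that, given $X_i$, its cluster has at least $j\ge2$ points with probability at most
$$\binom n{j-1}j^{j-2}(C\ell^d)^{j-1}\le(C'\eta)^{j-1}.$$
The expected number of points in $\mathcal W$ is $O(r^{-2})$. Hence, for small $\eta$, the squared Hellinger distances of all clusters with two or more points have expected sum at most $Ct^2\eta$. Let $\tilde P_t$ be the law in which these clusters keep the parameter $t=0$. Then
$$\|P_t-\tilde P_t\|_{TV}\le Ct\sqrt\eta.\tag{B.8}$$

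*Isolated points.* Consider an isolated $X_i\in\mathcal W$. The shift $\tau^i$ tends uniformly to zero. So $p_t\to f$ in $L^1$. For each score $S$, the mixtures of $U_{\tau^i}(Sf)$ and $U_{\tau^i}(S^2f)$ tend in $L^1$ to $Sf$ and $S^2f$.

Pass to almost everywhere convergent subsequences and use the domination in (B.7). The generalized dominated convergence theorem shows that the mixture of $U_{\tau^i}(Sf)$, divided by $\sqrt{p_t}$, tends to $S\sqrt f$ in $L^2$. This holds along any sequence of $X_i$ and $t$, and hence uniformly.

In the nonzero terms of (B.6), $\lambda_n(\ell l)=\lambda_n(X_i)+O(\ell/h)$, and $\sigma^0(x)/\sigma^0(X_i)\to1$. Using (B.3), we obtain uniformly
$$r^{-1}(\sqrt{p_t}-\sqrt{p_0})=\tfrac t2\lambda_n(X_i)S^*\sqrt f+o(1)\quad\text{in }L^2.\tag{B.9}$$

We use the following criterion of Oosterhoff and van Zwet (1979). For independent components with null densities $p_i$ and alternative densities $q_i$, put $H_i^2=\int(\sqrt{q_i}-\sqrt{p_i})^2$. Suppose that $\max H_i\to0$, that $\sum H_i^2\to y^2/4$, and that
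$$\sum_i\int_{|q_i-p_i|\ge\epsilon p_i}(\sqrt{q_i}-\sqrt{p_i})^2\to0\quad\text{for every }\epsilon>0.$$
Then the log likelihood ratio converges to $N(-y^2/2,y^2)$ under the null.

Here the sets of integration have $f$-measure tending uniformly to zero. By (B.9), each integral is $o(r^2)$. Also,
$$4\sum H_i^2\le t^2I^2+o_p(1),\qquad I^2=g(x)\,ES^{*2}\int\lambda^2.$$
Apply the criterion conditionally on the design, along subsequences on which $\sum H_i^2$ converges. Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, a test of $P_0$ with conditional size $\alpha$ has conditional power against $\tilde P_t$ at most $\Phi(\Phi^{-1}(\alpha)+tI)+o_p(1)$. This bound is concave in $\alpha$, so it also holds unconditionally.

*Conclusion.* Apply the bound to one-sided tests based on $T_n$. By (B.4) and (B.8),
$$1-G(z-t\varsigma)\le\Phi\big(\Phi^{-1}(1-G(z))+tI\big)+Ct\sqrt\eta.$$
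This holds first at continuity points, and then for all $z$ by right continuity. It shows that $G$ is Lipschitz.

Let $t\downarrow0$, then $\eta\downarrow0$, and then $\lambda\to K_v$ in $L^2$. Since $\int K_v^2=v^\top M^{-1}\Gamma M^{-1}v$, we obtain
$$G'\le(v^\top\Omega_av)^{-1/2}\,\Phi'(\Phi^{-1}(G))\quad\text{almost everywhere}.$$
If $V_{a,k}=\infty$, this forces $G$ to be constant, which is impossible. Otherwise $\Phi^{-1}\circ G$ has Lipschitz constant at most $(v^\top\Omega_av)^{-1/2}$, and the interval bound follows. ∎

### B.4 Proof of Theorem 3.4

Write $r=r_2$. By (B.2), it suffices for the log scale to find $\hat\zeta=\zeta^*+o_p(r)$ and use $Z_i-\hat\zeta$.

For the variance scale, put
$$Z_i^\sharp=e^{2\tilde\theta(X_i)}\{1+2(Z_i-\tilde\theta(X_i))\}.$$
Lemma A.4 and (A.1) give $\sup|\tilde\theta-s-\zeta^*|^2=o_p(r)$. Apply (B.2) with the $\mathcal F$-measurable weights $w_ie^{2\tilde\theta(X_i)}$. This gives
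$$\sum w_i\big[Z_i^\sharp-e^{2\zeta^*}\sigma^2(X_i)\{1+2u_{2,k}(\varepsilon_i)\}\big]=o_p(\|w\|_2+r\|w\|_1).\tag{B.10}$$
So $e^{-2\hat\zeta}Z_i^\sharp$ has the required expansion.

*(i)* Replace $\hat u$ by $u_J$ in every calibration for $a=2$. In Lemma A.3, with $\zeta=0$, we then have $A_0=\dots=A_k=0$ and $\Lambda_0D_2u_J=1$. So $\zeta$ remains zero, and $\zeta^*=\lambda_F$ is known.

*(ii)* By (B.10), the average of the $Z_i^\sharp$ is $e^{2\zeta^*}E\sigma^2(X)+o_p(r)$. It remains to construct $\hat Q=E\sigma^2(X)+o_p(r)$. Half the logarithm of the ratio of these two statistics is then a suitable $\hat\zeta$.

For independent centered variables and $1\le y\le2$, von Bahr and Esseen (1965) give $E|\sum U_i|^y\le2\sum E|U_i|^y$. Take $y=q_*/2$, so that $n^{1/y-1}=r$. Split $\varepsilon^2-1$ into a bounded centered part and a centered part of arbitrarily small $L^y$ norm. It follows that, uniformly on $\mathcal H_L$, an average of order $n$ terms $\sigma^2(X_i)\varepsilon_i^2$ equals $E\sigma^2(X)+o_p(r)$.

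*Case $k_2\le1$.* We use double cross-fitting (Newey and Robins, 2018). From two new batches in each cell, compute independent least squares fits $\hat m_1,\hat m_2$ of degree $\lceil\beta_1\rceil-1$, with the safeguard of Step 1. Up to factors $n^{o(1)}$ arising from $J_n$, the errors $\Delta_j=\hat m_j-m$ have means $O(\ell^{\beta_1})$ and bounded second moments.

Let $\hat Q$ be the main-sample average of $(Y_i-\hat m_1(X_i))(Y_i-\hat m_2(X_i))$. By Chebyshev's inequality,
$$\hat Q=E\sigma^2(X)+\int\Delta_1\Delta_2g+o_p(r).$$
Up to the same factors, the integral has mean $O(\ell^{2\beta_1})$ and, by independence of the cells, variance $O(\ell^d)$. It is therefore $o_p(r)$ by (A.1). When $k_2=0$, we use here that $\ell^{\beta_1}=O(r)$.

*Case $k_2\ge2$.* We use a second-order correction, as in Robins et al. (2008). Let $\bar m$ be the median of means of Step 2. Then $\Delta=m-\bar m$ satisfies $\sup|\Delta|=O_p(n^{-c/2})$. From half of the main sample, compute the piecewise polynomial projection estimator $\hat g$ of degree $\lceil\beta_2\rceil-1$ on cubes of side $\asymp h_2$. By Bernstein's inequality, $\sup|\hat g-g|=O_p(r\log n)$.

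Take dyadic cubes of side $\ell_1\asymp n^{-2/(4\beta_1+d)}$. They refine the cells, since $\beta_1<d/4$. Let $\Pi$ be the $L^2(dx)$ projection onto piecewise polynomials of degree $\lceil\beta_1\rceil-1$ on these cubes. Its kernel is $O(\ell_1^{-d})$ within a cube and zero otherwise. On the other $n_1$ main observations, put $R_i=Y_i-\bar m(X_i)$ and
$$\hat Q=\frac1{n_1}\sum_iR_i^2-\frac1{n_1(n_1-1)}\sum_{i\ne j}\frac{R_iR_j\Pi(X_i,X_j)}{\{\hat g(X_i)\hat g(X_j)\}^{1/2}}.$$

The first term is $E\sigma^2(X)+\int\Delta^2g+o_p(r)$. Given $\bar m$ and $\hat g$, the second has variance $O(n^{-1}+n^{-2}\ell_1^{-d})$, by the Hoeffding decomposition. Its mean is
$$\|\Pi(\Delta g/\sqrt{\hat g})\|_2^2=\int\Delta^2g-\|(1-\Pi)(\Delta\sqrt g)\|_2^2+O_p(n^{-c}r\log n).$$
The function $\Delta\sqrt g$ is $\beta_1$-smooth on each cube, so the subtracted term is $O_p(\ell_1^{2\beta_1})$. Hence
$$\hat Q-E\sigma^2(X)=o_p(r)+O_p(n^{-4\beta_1/(4\beta_1+d)}).$$
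The last term is $o_p(r)$, because $\beta_1>\beta_*$ is equivalent to $4\beta_1/(4\beta_1+d)>\rho_2$. ∎

### B.5 Proof of Theorem 3.5

*(i)* We combine a Gaussian prior on the mean, as in Wang et al. (2008) and Shen et al. (2020), with an averaging argument in the spirit of Bahadur (1964).

Put $\ell=n^{-2/(4\beta_1+d)}$ and $\delta=\ell^{\beta_1}/\log n$. Then $\delta^2/r_2\to\infty$. With IID standard normal $G_l$ and $\varphi_2$ as in (B.3), let
$$m=\delta\sum_lG_l\varphi_2(\cdot/\ell-l).$$
This function lies in $H(\beta_1,L)$ with probability tending to one.

Fix a small $v_0>0$. For $v\in[v_0,2v_0]$ and independent standard normal $G_i'$, define two laws of the data:
$$A_v:\ Y_i=m(X_i)+\varepsilon_{0i}+\sqrt v\,G_i',\qquad B_v:\ Y_i=\varepsilon_{0i}+\sqrt v\,G_i'.$$
Both have $\sigma^2=1+v$ and the same standardized error law $F_v$.

Given the design, the Gaussian parts of $A_v$ and $B_{v+\delta^2}$ have covariance matrices with equal diagonals, by (B.3). Their off-diagonal entries differ by at most $\delta^2$, and only for points within distance $2\ell$. The expected squared Frobenius distance is therefore $O(\delta^4n^2\ell^d)=o(1)$. The Gaussian relative entropy formula and Pinsker's inequality show that the total variation distance tends to zero uniformly in $v$. Adding the $\varepsilon_{0i}$ cannot increase it.

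Let $e_n^A(v)$ and $e_n^B(v)$ be the probabilities of $|T_n-\tfrac12\log(1+v)|>\delta^2/20$ under $A_v$ and $B_v$. The targets under $A_v$ and $B_{v+\delta^2}$ differ by more than $\delta^2/10$. Hence
$$e_n^A(v)+e_n^B(v+\delta^2)\ge1-o(1)$$
uniformly on $[v_0,2v_0-\delta^2]$. If $T_n$ attained the rate uniformly over $\mathcal H_L$ for every $F_v$, both functions would tend to zero pointwise. Their integrals over $[v_0,2v_0]$ would then tend to zero, contradicting the last display.

*(ii)* Choose $q'\in(q,q_*)$. For $j\ge j_0$, put $n_j=2^j$, $p_j=1/(jn_j)$ and $t_j=n_j^{1/q'}$. Given a binary sequence $\omega$, let $U_\omega$ equal $t_j$ with probability $\omega_jp_j$, and equal one otherwise. Let $Y=U_\omega\varepsilon_0$, with $U_\omega$, $\varepsilon_0$ and $X$ independent.

Since $\sum p_jt_j^q<\infty$, this is model (1.1) with a finite $q$th error moment, $m=0$, and
$$\sigma^2=1+\sum_j\omega_jp_j(t_j^2-1).$$
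For large $j_0$, the parameters lie in $\mathcal H_L$.

Switching $\omega_j$ changes the law of $n_j$ observations by at most $1/j$ in total variation. It changes $s$ by at least $d_j=C^{-1}n_j^{2/q'-1}/j$. Since $\rho_2=1-2/q_*$, we have $d_jn_j^{\rho_2}\to\infty$.

Average over independent fair choices of the $\omega_j$. The mean probability of $|T_{n_j}-s(x)|\ge d_j/2$ is then at least $(1-1/j)/2$. By dominated convergence, the rate $r_2$ fails on a set of sequences $\omega$ of positive measure. Almost every $\omega$ has infinitely many ones. For such $\omega$, $E|Y|^{q_*}=\infty$, so the error law is not normal. ∎
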